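\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Universal Waveform Selection in Arbitrarily Varying Scenes:
The Optimal Regret Is of Order $K/\log K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal waveform selection is known to attain the optimal long-term average
cost when the radar scene is a time-invariant Markov process of finite but
unknown order. This work removes time invariance, finite memory and
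observability of the state. The scene may follow a different, arbitrary
transition law at every step, and it may remember the radar's transmissions
indefinitely. We construct one parameter-free policy whose cost over $K$ steps
almost surely exceeds that of any recoverable finite-state controller by at
most $O(K/\log K)$. A controller is recoverable if a burst of random waveforms
has a fixed positive chance of returning the scene to the states that the
controller uses. We prove that no policy achieves $o(K/\log K)$. For the
underlying hidden bandit problem, the best bounds known to us had the powers
$1/4$ and $3/2$ of the logarithm, and both are replaced by $1$. The main tool
is a test that compares present costs with the time-reversed past, and whose
error is a truncated Hilbert transform. In a finite-order Markov scene, the
same policy attains the optimal average cost and almost surely sends only
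polylogarithmically many suboptimal waveforms.
\end{abstract}

\section{Introduction and Prior Work}

\subsection{Waveform-Agile Tracking in a Changing Scene}
A tracking radar that can change its waveform between processing intervals
faces a control problem. The waveform determines the quality of the next
measurement, and it may provoke a lasting response from other emitters.
Thornton, Buehrer, Dhillon and Martone \cite{TBDM} model the measurements as a
controlled Markov process of unknown finite order. Their main theorem states
that a context-tree variant of the active Lempel-Ziv algorithm of Farias
\emph{et al.} \cite{Farias} attains the optimal average cost almost surely. It
assumes a transition law that never changes, measurements that are sufficient
for the state, a known bound on the order, and an optimal average cost that is
the same from every initial state. No convergence rate for the cost is given.

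In practice targets maneuver, clutter drifts, and emitters are reprogrammed.
Universal source coding tolerates such changes, since the Lempel-Ziv code
matches every finite-state encoder on every individual sequence \cite{ZL}.
This suggests two questions.
\begin{enumerate}
\item Can one waveform policy match finite-state controllers in a scene with
no statistical regularity, and remain optimal in Markov scenes?
\item How quickly can the difference in average cost vanish?
\end{enumerate}
Under an accessibility condition, we show that the first answer is yes and
that the best rate after $K$ steps is of order $1/\log K$.

\subsection{Learning in Time-Invariant Scenes}
Regret of order $\sqrt K$, up to logarithms, is known when one of finitely
many given state representations is Markov \cite{Maillard,Ortner}, and sharp
bounds are available when the state is observed \cite{Zamir}. Spectral methods
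handle hidden states under observability and ergodicity conditions
\cite{Russo}. Even-Dar, Kakade and Mansour \cite{EKM} treat connected
partially observable models by using random actions as an approximate reset, a
device that we borrow. Each of these results depends on old measurements
remaining informative about the present dynamics.

\subsection{Learning without Time Invariance}
Prediction and control of individual sequences are well understood when
actions do not influence the sequence \cite{FMG,MOSW}. When they do, sublinear
regret is possible if the environment has bounded memory \cite{ADT}, or if its
transition laws are revealed and mix uniformly \cite{ABKSS}. Without any
restriction it is impossible \cite{ADT}. The method of \cite{dFM} needs no
restriction, but compares only with what each expert earned while it was being
followed.

The closest work is that of Feige, Koren and Tennenholtz \cite{FKT}, on
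competing with stateful policies when only the chosen action's reward is seen.
They observed that a learner can guess the internal state of the benchmark,
although it cannot check the guess, and they isolated this difficulty as the
\emph{hidden bandit} problem. For $n$ rounds they proved an upper bound of
order $n/\log^{1/4}n$, up to an iterated logarithm, and a lower bound of order
$n/\log^{3/2}n$. The problem in Section~\ref{se:restart} is a minor variant of
theirs, and our reduction to it adapts theirs to a reactive, random scene.

\subsection{Our Contributions}
\begin{itemize}
\item We extend the almost sure optimality of \cite{TBDM} to arbitrarily
varying scenes with hidden state and unbounded memory, with regret
$O(K/\log K)$ against every recoverable finite-state controller
(Theorem~\ref{thm:main}). The central step improves the hidden bandit upper
bound to $O(n/\log n)$ (Proposition~\ref{prop:restart}).
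\item We prove an almost sure lower bound of the same order
(Theorem~\ref{thm:lower}).
\item The same policy retains the conclusion of \cite{TBDM} in Markov scenes,
with excess cost $O(\sqrt{K\log\log K})$ and with no depth bound or discount
factor. For this we use the familiar idea of trusting a stochastic model until
a consistency test fails \cite{BS}.
\end{itemize}

\subsection{Notation}
The waveform and measurement alphabets $\cW$ and $\cY$ are finite. The letter
$C$ denotes an absolute constant that may change between occurrences, while
$C_0$ and $C_1$ are fixed absolute constants. \emph{Random waveforms} are
independent and uniform on $\cW$.

\section{Problem Formulation}

\subsection{System Model}
\begin{Def}[Scene]
A scene consists of a countable state set, an initial state $s_1$, and an
arbitrary sequence of kernels $P_1,P_2,\dots$. At step $k$ the radar sends
$w_k\in\cW$, and the scene draws
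\[
(y_{k+1},g_k,s_{k+1})\sim P_k(\cdot\mid s_k,w_k).
\]
The radar sees the measurement $y_{k+1}\in\cY$ and the cost $g_k\in[0,1]$. It
does not see the state, and it knows only $\cW$ and $\cY$ in advance.
\end{Def}

The state may record all earlier waveforms and measurements, so the memory of
the scene is unrestricted. A \emph{policy} chooses $w_k$ from past
observations and private randomization.

\begin{Def}[Markov scene]
A scene is Markov if, for some finite $U$, the state consists of the last $U$
measurements and the last $U-1$ waveforms, $P_k$ does not depend on $k$,
$g_k=g(y_k,w_k,y_{k+1})$, and the optimal average cost $\lambda^*$ is the same
from every state.
\end{Def}

This is the setting of the main theorem of \cite{TBDM}, with costs rescaled. A
finite decision process with constant optimal average cost admits a solution
$h$ of the optimality equation \cite[Ch.~9]{Puterman}. Thus
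\begin{equation}\label{eq:gap}
\Delta(s,w)=\E[g_k+h(s_{k+1})\mid s_k=s,w_k=w]-h(s)-\lambda^*
\end{equation}
satisfies $\min_w\Delta(s,w)=0$ for each $s$. We fix $h$, and call $w_k$
\emph{suboptimal} if $\Delta(s_k,w_k)>0$.

\subsection{Benchmark Controllers}
\begin{Def}[Controller]
A controller $\pi$ has a finite memory set $\cQ$, an initial memory, a
waveform map $\cQ\to\cW$, and an update map $\cQ\times\cY\to\cQ$. We write
$G_K(\pi)$ for its expected total cost over the first $K$ steps when it is
used from step $1$.
\end{Def}

The quantity $G_K(\pi)$ includes the response that the scene would have made
to $\pi$. Competing with it requires some accessibility, because the first
waveform could otherwise decide all later costs.

\begin{Def}[Recoverability]
A controller $\pi$ is $(\tau,q)$-recoverable, where $q>0$, if the following
holds for every $k$. Let $s$ be a state that has positive probability at step
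$k$ under some policy, and let $s'$ have positive probability at step $k+\tau$
under $\pi$. Then $\tau$ random waveforms, sent from step $k$, move the scene
from $s$ to $s'$ with probability at least $q$.
\end{Def}

\begin{remark}\label{rem:ex}
Suppose the state is the last $U$ waveforms, and measurements and costs depend
arbitrarily on the time, the state and the waveform. Then every controller is
$(U,|\cW|^{-U})$-recoverable. Every controller is also recoverable in a
finite-state scene whose kernels, averaged over waveforms, stay bounded below
on the edges of a fixed irreducible aperiodic graph. The definition does not
ask the scene to mix while $\pi$ is in use, and the radar is never told
whether a recovery has succeeded.
\end{remark}

\section{The Restart Problem}\label{se:restart}

\begin{Def}[Restart problem]
Fix $p\in(0,1]$. An environment fixes an unknown reference sequence
$r_1,\dots,r_n\in[0,1]$. In round $i$ the player either restarts or continues,
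and then pays and observes $c_i\in[0,1]$. Round $1$ is a restart. The rounds
from one restart up to, but excluding, the next form a \emph{run}. At each
restart, given any past, the environment secretly labels the new run
\emph{good} with probability at least $p$. In a good run, $c_i\le r_i$ in
every round. Subject to this, costs may be random and may depend on all moves
made so far. A strategy has \emph{guarantee} $\varepsilon$ if
$\E\sum_i(c_i-r_i)\le\varepsilon n$ in every environment.
\end{Def}

The player needs an estimate of what a good run should cost now. We use the
past, reflected about a time $t$. For any bounded sequence $r$, the sum
$\sum_{i\le M}(r_{t+i}-r_{t+1-i})/i$ is of order one for most $t$. A
persistent excess cost $\delta$ after time $t$ adds about $\delta\ln M$ to
this sum, so an excess of order $1/\ln M$ is visible. The past values of $r$
are unknown, and we replace them by the costs of a weaker strategy. This leads
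to a recursion.

\subsection{The Mirror Construction}
Suppose an $n$-round strategy $\Sigma$ has guarantee $\varepsilon\in[0,1]$.
For an integer $M\ge2$, we build a strategy on $4M$ blocks of $n$ rounds. In
this subsection, $r_u$ and $c_u$ denote averages over block $u$, and regret is
measured in these units. Put
\[
H=\sum_{i=1}^M\frac1i,\qquad \kappa=\frac p{32},\qquad \theta=\frac\kappa H .
\]

For each $t\in\{M,\dots,3M-1\}$, privately and independently draw
$\ell_t\in\{0,\dots,M\}$ with
\begin{equation}\label{eq:tail}
\Prob(\ell_t\ge i)=\theta/i,\qquad 1\le i\le M .
\end{equation}
Say that $t$ \emph{covers} blocks $t+1,\dots,t+\ell_t$. A block is \emph{free}
if nothing covers it. Let $O_t$ be the event that no $t'<t$ covers block
$t+1$. On $O_t$, the blocks covered by $t$ form the \emph{mirror phase} at
$t$. These phases are disjoint. Every other block is a \emph{calibration}
block, and is played with a fresh copy of $\Sigma$. In particular, free blocks
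are calibration blocks.

Fix $t$. For $1\le i\le M$, let $F_i$ indicate that block $t+1-i$ is free, and
put $\phi_i=\E[F_i\mid O_t]$. Conditioning on $O_t$ truncates each earlier
$\ell_{t'}$ from above and leaves these variables independent. A union bound
therefore gives
\begin{equation}\label{eq:half}
\Prob(O_t)\ge1-\kappa\ge\tfrac12,\qquad \phi_i\ge1-\kappa\ge\tfrac12 .
\end{equation}
The mirror phase begins with a restart. Its $i$th block receives the score
\begin{equation}\label{eq:score}
x_i=\frac1i\Big[c_{t+i}-\frac{F_i}{\phi_i}\,(c_{t+1-i}-\varepsilon)\Big]\le3 .
\end{equation}
The $j$th run of the phase is continued until the sum of its scores exceeds
$b_j=1+pj$. The player then restarts at the beginning of the next block. The
value $\ell_t$ is used only to end the phase.

For a calibration block $u$, let $\bar c_u$ be the conditional mean of $c_u$
given all earlier play, including the environment's hidden variables.
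Conditioning also on the $\ell_t$ does not change this mean. The guarantee of
$\Sigma$ holds after any past, so
\[
v_u=r_u+\varepsilon-\bar c_u\ge0 .
\]
Set $v_u=0$ and $\bar c_u=c_u$ in the other blocks. Then \eqref{eq:score}
becomes
\begin{equation}\label{eq:split}
x_i=\frac{c_{t+i}-r_{t+i}}{i}+z_i+\frac{F_i\,v_{t+1-i}}{\phi_i\,i},
\end{equation}
where
\begin{equation}\label{eq:noise}
z_i=\frac{r_{t+i}-r_{t+1-i}}{i}
+\Big(1-\frac{F_i}{\phi_i}\Big)\frac{r_{t+1-i}}{i}
+\frac{F_i}{\phi_i}\,\frac{\bar c_{t+1-i}-c_{t+1-i}}{i}.
\end{equation}
Define
\[
Z_t=\max_{1\le a\le a'\le M}\Big|\sum_{i=a}^{a'}z_i\Big|,\qquad
V_t=\sum_{i=1}^M\frac{F_i\,v_{t+1-i}}{\phi_i\,i}.
\]
Since $r$ is fixed, both quantities are determined before the phase starts.

\begin{lemma}[Error of the mirror test]\label{lem:noise}
$\sum_{t=M}^{3M-1}\E[Z_t^2\mid O_t]\le CM$.
\end{lemma}

\begin{proof}
An interval sum is a difference of two partial sums, taken from either end. We
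bound the largest partial sum of each of the three terms in \eqref{eq:noise}.

\emph{First term.} The maximal Hilbert transform
\[
f^*(x)=\sup_{\delta>0}\Big|\int_{|y|>\delta}f(x+y)\frac{dy}{y}\Big|
\]
satisfies $\|f^*\|_2\le C\|f\|_2$ on the real line \cite[Ch.~II]{Stein}. Let
$f=r_u$ on $(u-1,u]$ for $1\le u\le4M$, and let $f=0$ elsewhere. Take
$x\in[t,t+1)$ and $a\le M$. In $\int_{1<|y|\le a}f(x+y)\,dy/y$, the
coefficients of $r_{t+i}$ and $r_{t+1-i}$ are $1/i+O(i^{-2})$ and
$-1/i+O(i^{-2})$ for $3\le i<a$. The remaining terms contribute $O(1)$. Hence
\[
\max_{a\le M}\Big|\sum_{i\le a}\frac{r_{t+i}-r_{t+1-i}}i\Big|\le2f^*(x)+C .
\]
Square, integrate over $x\in[t,t+1)$, and sum over $t$. Since
$\|f\|_2^2\le4M$, the result is at most $CM$.

\emph{Second term.} Condition on $O_t$, and let $i\le j$. Let $a_{t'}$ be the
conditional probability that $t'$ covers block $t+1-i$. An index $t'\le t-j$
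that does not cover block $t+1-j$ cannot cover block $t+1-i$. An index
$t'>t-j$ cannot cover block $t+1-j$. By independence, and since
$\sum a_{t'}\le1/2$,
\[
0\le\operatorname{Cov}\Big(\frac{F_i}{\phi_i},\frac{F_j}{\phi_j}\Big)
=\prod_{t'\le t-j}(1-a_{t'})^{-1}-1\le2\sum_{t'\le t-j}a_{t'} .
\]
Put $\omega(l)=1/l$ for $l\le M$ and $\omega(l)=0$ otherwise. By
\eqref{eq:tail},
$a_{t'}\le2\theta[\omega(t+1-i-t')-\omega(t+1-t')]$. The sum of these bounds
telescopes, so the covariance is at most $4\theta\sum_{l=j-i+1}^j1/l$. Also
\[
\sum_{i=1}^j\ \sum_{l=j-i+1}^j\frac1{il}\le4 .
\]
Indeed, the index set is symmetric in $(i,l)$, one of the two indices exceeds
$j/2$, and the terms with $l>j/2$ total at most $\sum_{i\le j}(1/i)(2i/j)=2$.
The sum of the second terms over $i\le M$ thus has variance at most
$32\theta H\le1$.

The summands have mean zero and are nondecreasing functions of independent
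variables, so they are associated. For associated mean-zero variables with
partial sums $S_a$, Newman and Wright \cite{NW} proved
$\E(\max_{a\le M}S_a)^2\le\operatorname{Var}S_M$. Applying this also to the
negated variables gives $\E\max_aS_a^2\le2$.

\emph{Third term.} Given all the $\ell_{t'}$, these summands are martingale
differences in order of decreasing $i$. Their variances sum to at most
$\sum_i i^{-2}<2$, and Doob's inequality completes the proof.
\end{proof}

\begin{lemma}[Regret of a mirror phase]\label{lem:phase}
Condition on the play through block $t$ and on $(\ell_{t'})_{t'<t}$. On $O_t$,
\[
\E\sum_{i=1}^{\ell_t}(c_{t+i}-r_{t+i})\le\frac\theta p\,(33Z_t^2+16V_t+17).
\]
\end{lemma}

\begin{proof}
The variable $\ell_t$ is independent of the past and has no effect on play
until the phase ends. We may therefore generate a phase of full length $M$ and
truncate it independently. By \eqref{eq:tail} and \eqref{eq:split}, the left
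side equals
\begin{equation}\label{eq:weighted}
\theta\,\E\sum_{i=1}^M\frac{c_{t+i}-r_{t+i}}i
\le\theta\Big(\E\sum_{i=1}^Mx_i+Z_t\Big),
\end{equation}
where expectations now refer to the full phase. Let it contain $\nu$ runs, and
put $B=\sum_{j\le\nu}b_j$. Run $j$ has total score at most $b_j+3\le4b_j$, so
$\sum_ix_i\le4B$.

Let $V^{(j)}$ be the part of the sum $V_t$ indexed by the blocks of run $j$.
If $j<\nu$ and run $j$ is good, then \eqref{eq:split} gives
$b_j<Z_t+V^{(j)}$. If moreover $b_j\ge2Z_t$, then $b_j\le2V^{(j)}$. The
thresholds of the good runs with $b_j\ge2Z_t$ therefore sum to at most
$2V_t+b_\nu$. Each run that is started is good with conditional probability at
least $p$, so
\[
p\,\E\sum_{j\le\nu:\ b_j\ge2Z_t}b_j\le2V_t+\E b_\nu .
\]
The thresholds below $2Z_t$ sum to at most $4Z_t^2/p$. Since $B\ge p\nu^2/2$,
we also have $b_\nu\le2+(p\nu)^2/4\le2+pB/2$. It follows that
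$\E B\le(8Z_t^2+4V_t+4)/p$. Substitute this in \eqref{eq:weighted} and use
$Z_t\le(Z_t^2+1)/p$.
\end{proof}

\begin{lemma}[Improvement step]\label{lem:boost}
The new strategy has guarantee $(1-p/128)\,\varepsilon+C_1/\ln M$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail} and \eqref{eq:half}, the expected number of blocks in
mirror phases is at least $2M\cdot\frac12\cdot\theta H=\kappa M$. The expected
regret of the calibration blocks is thus at most
\[
(4M-\kappa M)\,\varepsilon-\E\sum_uv_u .
\]
We have $\sum_tV_t\le2H\sum_uv_u$ and $32\theta H/p=1$. By
Lemmas~\ref{lem:noise} and~\ref{lem:phase}, the expected regret of the mirror
phases is at most $\E\sum_uv_u+CM/H$. Add the two bounds and divide by $4M$.
\end{proof}

\begin{remark}
When $\Sigma$ performs better than its guarantee, the mirror test becomes too
strict and may reject good runs. The cancellation of $\sum_uv_u$ shows that
the earlier saving pays for these rejections.
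\end{remark}

\subsection{Iterating the Construction}
\begin{prop}[Regret in the restart problem]\label{prop:restart}
For every $p\in(0,1]$ and $n\ge2$, there is an $n$-round strategy with
guarantee $C_0/(p^2\ln n)$.
\end{prop}

\begin{proof}
Put $\gamma=p/512$ and $A=(C_1+3)/\gamma^2$. We obtain the guarantee
$\min\{1,A/\ln n\}$ by induction on $n$. It is trivial if $\ln n\le A$.
Otherwise $n^\gamma\ge16$. Take $M=\lceil n^\gamma\rceil$ and
$n'=\lfloor n/(4M)\rfloor$, so that $n'\ge n^{1-\gamma}/16\ge n^{1-2\gamma}$.
Apply Lemma~\ref{lem:boost} to the $n'$-round strategy, and play the fewer
than $4M$ remaining rounds arbitrarily. The resulting guarantee is at most
\[
\frac{(1-4\gamma)A}{(1-2\gamma)\ln n}+\frac{C_1}{\gamma\ln n}+8n^{\gamma-1}
\le\frac{(1-2\gamma)A+C_1/\gamma+1}{\ln n}\le\frac A{\ln n}.\qedhere
\]
\end{proof}

\section{Universal Waveform Selection Approach}

We now translate the restart problem into transmissions. A
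\emph{$(\pi,p)$-session} consists of $n$ slots of $S$ steps, and has a burst
length $D<S$. The radar follows an $n$-round restart strategy with parameter
$p$. Each slot is one round, and the cost of the round is the average cost in
the slot. To restart, the radar sends $D$ random waveforms and then runs $\pi$
from a uniformly drawn memory state. To continue, it keeps running $\pi$.

\begin{lemma}[Cost of a session]\label{lem:session}
Let $\pi$ be $(\tau,q)$-recoverable, $D\ge\tau$, and $p\le q/|\cQ|$. Suppose
the restart strategy has guarantee $\varepsilon$. Given any history through
step $k$, a session that starts at step $k+1$ has expected cost at most
\[
G_{k+nS}(\pi)-G_k(\pi)+nS\,(\varepsilon+D/S).
\]
\end{lemma}

\begin{proof}
Run $\pi$ from step $1$ in a second copy of the scene, independently of the
given history, and couple the two copies as follows. At the end of a burst,
label the run good if the state and the memory agree with those of the second
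copy. For the rest of a good run, use the transitions of the second copy. At
all other steps use independent randomness. The session has the correct law,
because the next transition of the second copy, given the joint past, follows
the scene's kernel.

Now condition on the entire path of the second copy. Let $r_i$ be its average
cost in slot $i$ plus $D/S$, truncated at $1$. Bursts and memory draws use
independent randomness. Recoverability, applied to the last $\tau$ steps of a
burst, therefore makes each run good with conditional probability at least
$q/|\cQ|$. In a good run $c_i\le r_i$. This is an environment for the restart
problem. Apply the guarantee and average over the second copy.
\end{proof}

Let $\pi^1,\pi^2,\dots$ list all controllers, with different initial memories
counted as different controllers. The policy first tries to keep to a single
controller, and uses rare probes to look for a better one. It turns to
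sessions only if this fails.

\begin{algo}[Universal waveform selection]\label{algo}
Send any waveform at step $1$. For $J\ge1$, \emph{era} $J$ consists of the
steps $2^J\le k<2^{J+1}$, and a \emph{window} consists of $J^4$ consecutive
steps. Carry out the following stages until the era ends.
\begin{enumerate}
\item \emph{Baseline.} Run each of $\pi^1,\dots,\pi^J$ for one window. Let
$\hat\lambda$ be the smallest of the $J$ average costs, and set $i=1$.

\item \emph{Commitment.} Make each further window a \emph{probe},
independently, with probability $\min\{1,J^{10}2^{-J}\}$. A probe sends $J$
random waveforms and then runs a uniformly chosen member of
$\{\pi^1,\dots,\pi^J\}$. Every other window runs $\pi^i$, retaining its memory
between consecutive such windows, and increases $i$ by one if its average cost
exceeds $\hat\lambda+1/J$. Go to Stage~3 if $i>J$, or if a probe has average
cost below $\hat\lambda-1/J$.

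\item \emph{Sessions.} Use the strategy of Proposition~\ref{prop:restart} with
$D=J$, $S=J^2$ and $n=\lceil2^{J/8}\rceil$. Group the sessions into
\emph{frames} of $n$ sessions. Within each frame, choose among the $J^2$
session types $(\pi^i,1/d)$, $1\le i,d\le J$, by a fresh copy of the bandit
algorithm Exp3 \cite{Auer}. The loss of a session is its average cost.
\end{enumerate}
\end{algo}

\subsection{Asymptotic Analysis}
We use the following property of Exp3 \cite[Theorem~3.1]{BCB}. With $A$ arms,
$n$ rounds and losses in $[0,1]$, its expected total loss exceeds the expected
total loss assigned to any fixed arm by at most $\sqrt{2nA\ln A}$. The losses
in a round may depend on earlier choices.

\begin{theorem}[Asymptotic optimality]\label{thm:main}
Algorithm~\ref{algo} has the following properties.
\begin{enumerate}
\item[(a)] In every scene, almost surely, every $(\tau,q)$-recoverable
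controller $\pi$ with memory set $\cQ$ satisfies
\[
\limsup_{K\to\infty}\ \frac{\ln K}{K}\Big(\sum_{k=1}^Kg_k-G_K(\pi)\Big)
\le\frac{C|\cQ|^2}{q^2}.
\]
\item[(b)] In every Markov scene, almost surely, only $O(\ln^{11}K)$ of the
first $K$ waveforms are suboptimal, and
\[
\frac1K\sum_{k=1}^Kg_k=\lambda^*+O\Big(\sqrt{\frac{\ln\ln K}{K}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All exceptional events below have probabilities that are summable over $J$, so
almost surely they occur in only finitely many eras. By the Chernoff bound, we
may assume that era $J$ has at most $2J^6$ probes.

\emph{Part (a).} There are countably many controllers, so it suffices to treat
one. Put $d=\lceil|\cQ|/q\rceil$. Take $J\ge\max\{\tau,d,2\}$ so large that
$\pi$, with each possible initial memory, is among $\pi^1,\dots,\pi^J$.

Call a window of Stage~2 \emph{cheap} if the expected average cost of $\pi$ in
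it is below $\hat\lambda-3/J$. By Markov's inequality, the realized average
cost of $\pi$ in such a window is below $\hat\lambda-2/J$ with probability at
least $1/J$. After its burst, a probe takes each pair of state and memory that
$\pi$ can occupy at that step with probability at least $q/J$. The law of its
remaining costs thus dominates $q/J$ times their law under $\pi$. The burst
adds at most $J^{-3}$ to the average cost. For large $J$, each cheap window
therefore ends Stage~2 with conditional probability at least $qJ^82^{-J}$.
Except with probability $O(e^{-qJ^2})$, Stage~2 contains at most $2^J/J^6$
cheap windows.

Every completed window of Stage~2, other than probes and at most $J$ windows
that increase $i$, has average cost at most $\hat\lambda+1/J$. Stage~1 has
$J^5$ steps. Over any initial part of these two stages, the cost therefore
exceeds the expected cost of $\pi$ by at most $C2^J/J$.

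In Stage~3, assign to each session type the loss that it would incur from the
current state. Lemma~\ref{lem:session} bounds the conditional mean loss of
type $(\pi,1/d)$ after every history. Given the history before a frame, its
expected excess cost per step is thus at most
\[
\frac{C_0d^2}{\ln n}+\frac1J+\sqrt{\frac{2J^2\ln(J^2)}{n}}\le\frac{Cd^2}J .
\]
A frame has $F=n^2J^2$ steps. By the maximal Azuma-Hoeffding inequality,
except with probability $e^{-2J^2}$, every partial sum of the conditionally
centered costs of complete frames is at most $J\sqrt{2^JF}=o(2^J/J)$. An
incomplete frame adds at most $F$.

The excess cost over any initial part of era $J$ is therefore at most
$Cd^22^J/J$ for all large $J$. Summing over $J\le\log_2K$ proves (a).

\emph{Part (b).} By \eqref{eq:gap}, on any interval of steps,
\begin{equation}\label{eq:decomp}
\sum(g_k-\lambda^*)=\sum\Delta(s_k,w_k)+\sum\zeta_k+O(1),
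\end{equation}
where the $\zeta_k$ are bounded martingale differences. Constants in this part
may depend on the scene. Some controller $\pi^{i^*}$ stores the recent
measurements and waveforms, and has $\Delta=0$ after its first $U$ steps.

By Azuma's inequality, except with probability $2^Je^{-\Omega(J^2)}$, every
complete window of Stages~1 and~2 has average cost at least
$\lambda^*-1/(2J)$, and every one played entirely by $\pi^{i^*}$ has average
cost at most $\lambda^*+1/(2J)$. For $J\ge i^*$ it follows that
$|\hat\lambda-\lambda^*|\le1/(2J)$, that $i$ never exceeds $i^*$, and that
Stage~3 is never reached.

Under each of the finitely many controllers $\pi^1,\dots,\pi^{i^*}$, the state
and the memory form a finite Markov chain. The chain enters a recurrent class
within one window, except with probability $e^{-\Omega(J^4)}$. In a recurrent
class, either $\Delta$ vanishes identically, or the stationary average cost
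exceeds $\lambda^*$ by a fixed amount. In the second case a window started in
that class increases $i$, except with probability $e^{-\Omega(J^4)}$, by the
large deviation bound for finite irreducible chains.

Consequently, a window of Stage~2 contains a suboptimal waveform only if it is
a probe, begins an uninterrupted stretch of one controller, increases $i$, or
is cut short by the end of the era. There are $O(J^6)$ such windows. Era $J$
thus has $O(J^{10})$ suboptimal waveforms, which gives the first claim. The
second follows from \eqref{eq:decomp}, since a martingale with bounded
increments is almost surely $O(\sqrt{K\ln\ln K})$.
\end{proof}

The rate in (b) cannot be improved, as independent coin-toss costs show.
Part~(a) also gives optimality among \emph{all} policies in a class of scenes
that need be neither Markov nor mixing. When actions do not affect the
observations, results of this kind go back to Algoet \cite{Algoet}.

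\begin{cor}[Stationary ergodic scenes]
Let $(\xi_k)$ be an exogenous stationary ergodic process, and let $s_k$ be the
last $U$ waveforms. Suppose that the law of $y_{k+1}$ is a fixed measurable
function of $(\xi_k,s_k,w_k)$, and that $g_k$ is a function of
$(w_k,y_{k+1})$. Let $V_n^*$ be the least expected $n$-step cost of a radar
that knows this model but does not observe $\xi$. Then Algorithm~\ref{algo}
almost surely satisfies
$\limsup_KK^{-1}\sum_{k\le K}g_k\le\liminf_nV_n^*/n$.
\end{cor}

\begin{proof}
Fix an optimal deterministic $n$-step rule. Let $f_k$ be its expected cost
given $\xi$, when it starts at step $k$ in state $s_1$. The sequence $(f_k)$
is stationary and ergodic with mean $V_n^*$. By Birkhoff's theorem, its
averages along the residue classes modulo $n+U$ converge, and the limits have
mean $V_n^*$. Choose a class whose limit is at most $V_n^*$. Consider the
controller that starts the rule at the steps of this class, and uses the $U$
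intervening waveforms to restore $s_1$. Given $\xi$, it is recoverable by
Remark~\ref{rem:ex}, and $\limsup_KG_K/K\le(V_n^*+U)/(n+U)$. Apply
Theorem~\ref{thm:main}(a) conditionally on $\xi$, and take the infimum over
$n$.
\end{proof}

\section{Optimality of the Convergence Rate}

Like the lower bounds in \cite{DDKP,FKT}, ours uses a cost sequence with
structure at every time scale. Those papers hide a small constant offset in a
random walk. We use rare intervals in which a high cost is followed by a
larger saving. A decoy state imitates such intervals, and adds others in which
the saving never arrives. The additions are too rare to expose most decoys,
but they cancel the benefit of the savings.

\subsection{Construction of the Scene}
Let $\cW=\{0,1\}$. The measurement equals the cost, which lies in
$\{0,\frac12,1,2\}$. Halving all costs puts them in $[0,1]$. The scene has an
initial state, two \emph{homes}, and \emph{decoys}. At step $1$, waveform $i$
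leads to home $i$ at no cost. Afterwards, waveform $0$ preserves the state.
Waveform $1$, called a \emph{reset}, costs $2$ and leads to home $0$, home $1$
or a new decoy, each with probability $1/3$. Let $\pi_i$ send $i$ at step $1$
and $0$ thereafter. Both controllers are $(1,1/6)$-recoverable, and they can
be realized by one two-state machine with different initial memories.

The steps after the first are divided into epochs. Consider an epoch of length
$T=3^L$, and number its steps $1,\dots,T$. Its \emph{cells} are the intervals
$\{a3^j+1,\dots,(a+1)3^j\}$ that it contains, for $1\le j\le L$. Put $b=1/128$
and $\rho=b/L$. Independently of earlier epochs, choose one home uniformly to
be \emph{live}, and \emph{mark} each cell independently with probability
$\rho$.

In the live home, the cost of waveform $0$ is determined by the largest marked
cell containing the step. It is $1$ in the first third of that cell and $0$ in
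the remainder. It is $1/2$ if there is no such cell. In the other home, and in
decoys from earlier epochs, the cost is $2$.

A decoy created by a reset at step $t$ has the following \emph{private cells}.
Start with the least multiple $x$ of $3$ such that $x\ge t+48$. While $x<T$,
take the longest cell that begins at $x+1$ and has length at most $(x-t)/16$,
and advance $x$ to its end. The lengths are nondecreasing. After $32$ cells of
one length, the next length satisfies the size constraint, and at most two
more cells are needed for alignment. There are thus at most $34L$ private
cells. They are disjoint, and cover all but at most $50$ of the steps after
$t$.

The decoy replaces the mark of each private cell by an independent one with
the same law. Independently, it declares each private cell \emph{spoiled} with
probability $\rho$. Its costs follow the rule of the live home with these
modified marks, except that a spoiled cell counts as marked and prescribes
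cost $1$ throughout. The decoy's state records its creation time and its
private draws. Once the live homes and the original marks are fixed, this
defines a scene.

\subsection{Regret Analysis}
\begin{lemma}[Regret in one epoch]\label{lem:epoch}
Let $X$ be the radar's cost in an epoch minus the cost of remaining in the
live home. For every policy and every earlier history,
$\E X\ge\rho T/100$, where the expectation includes the marks and the choice
of live home.
\end{lemma}

\begin{proof}
We may fix the radar's private randomization. A \emph{stay} is the sequence of
steps with waveform $0$ that follows a reset, up to the next reset or the end
of the epoch. Let $T_{\rm d}$ and $T_{\rm h}$ be the total lengths of the
stays in decoys and in the live home that follow resets in this epoch. Let
$T_2$ be the number of steps of cost $2$. The radar begins the epoch in the
live home with probability at most $1/2$, so
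$\E(T_{\rm d}+T_{\rm h}+T_2)\ge T/2$.

Condition on the history at a reset, on the live home, and on the marks of all
cells that have begun. A new decoy has no spoiled cell with probability at
least $1-34b\ge1/2$. Given this event, its future costs have the same law as
those of the live home. The two destinations are equally likely, and the
length of a stay is determined by the observed costs. Hence
$\E T_{\rm h}\le2\E T_{\rm d}$, and
\begin{equation}\label{eq:time}
\E(3T_{\rm d}+T_2)\ge T/2 .
\end{equation}

Next, suppose a decoy stay has lasted up to the beginning of a private cell of
length $m$. If a larger cell containing it is marked, the decoy and the live
home have equal costs there. Otherwise call the cell \emph{exposed}, and
condition on the history and on this event. The marks of the cell and its
subcells, and the private draws for the cell, retain their original laws.

Let $Y\in\{0,\dots,m\}$ be the number of steps of the stay inside the cell.
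Let $\frac12+\eta_i$ be the cost that its proper subcells would prescribe at
its $i$th step. Then $\E\sum_i|\eta_i|\le bm/2$. The first $y$ steps of a
marked cell cost $y/2+\Phi(y)$, where
\[
\Phi(y)=\min\{y/2,\ m/3-y/2\},\qquad |\Phi(y)|\le m/6,\qquad \Phi(m)=-m/6 .
\]
We compare both the decoy and the live home with
$\sum_{i\le Y}(\frac12+\eta_i)$.

If the private cell is neither marked nor spoiled, the decoy's cost equals
this sum. If it is marked and unspoiled, $Y$ takes a deterministic value
$y_1$. If it is spoiled, $Y$ takes a deterministic value $y_2$. The expected
difference for the decoy is therefore at least
\[
\rho(1-\rho)\Phi(y_1)+\rho y_2/2-\rho bm\ge-\rho bm .
\]
For the last inequality, note that $\Phi(y_1)\ge0$ if $y_1\le m/3$. If
$y_1>m/3$, then also $y_2>m/3$, because the two cases give identical
observations in the first third of the cell.

The original mark of the cell is independent of $(Y,\eta)$, since the decoy
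does not use it. The expected difference for the live home is thus at most
$\rho\,\E\Phi(Y)+\rho bm/2$. Subtracting, the stay has expected regret in the
cell at least
\begin{equation}\label{eq:cell}
\rho m\Big(\frac16-\frac{3b}2-\frac13\Prob(Y<m)\Big)
\ge\rho m\Big(\frac18-\frac13\Prob(Y<m)\Big).
\end{equation}

Sum \eqref{eq:cell} over all exposed cells reached by decoy stays. There are
at most $T_2$ stays, and the expected number of steps in originally marked
cells is at most $bT$. The exposed cells that are reached therefore have
expected total length at least $\E T_{\rm d}-50\E T_2-bT$. In each stay, at
most one cell has $Y<m$, and its length is at most $1/16$ of the length of the
stay. A step of cost $2$ has regret at least $1$, and all steps not yet
counted have regret zero. Using \eqref{eq:time},
\begin{align*}
\E X&\ge\E T_2+\frac\rho8\,(\E T_{\rm d}-50\E T_2-bT)-\frac\rho{48}\,\E T_{\rm d}\\
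&\ge\frac{5\rho}{144}\,\E(3T_{\rm d}+T_2)-\frac{\rho bT}8
\ge\frac{\rho T}{100}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every
policy with two waveforms and four measurement symbols, there is a scene in
which $\pi_0$ and $\pi_1$ are $(1,1/6)$-recoverable and, almost surely,
\[
\limsup_{K\to\infty}\ \frac{\ln K}K
\Big(\sum_{k=1}^Kg_k-\min_{i\in\{0,1\}}G_K(\pi_i)\Big)\ge c .
\]
\end{theorem}

\begin{proof}
For $j\ge2$, give epoch $j$ the length $T_j^{\rm ep}=3^{L_j}$, where
$L_j=\lceil2j\ln j\rceil$. Then $\sum_j1/L_j=\infty$. Also
$T_j^{\rm ep}/T_{j-1}^{\rm ep}\ge j^2/3$, so the number of steps before epoch
$j$ is $o(T_j^{\rm ep}/L_j)$.

Let $X_j$ be the regret in epoch $j$, and put $a=b/100$. By
Lemma~\ref{lem:epoch} and the bound $X_j\le2T_j^{\rm ep}$, the event
$X_j\ge aT_j^{\rm ep}/(2L_j)$ has conditional probability at least $a/(4L_j)$
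given the earlier epochs. By L\'evy's conditional Borel-Cantelli lemma, it
almost surely occurs infinitely often. At the ends of those epochs, the
earlier costs are negligible and $\ln K\sim L_j\ln3$. The stated inequality
thus holds almost surely over the live homes, the marks and the play. By
Fubini's theorem, it holds almost surely for some fixed choice of live homes
and marks.
\end{proof}

\begin{remark}
The dependence on $n$ in Proposition~\ref{prop:restart} is also sharp. Suppose
the guarantee $o(1/\ln n)$ were possible for $p=1/12$. A session with $D=1$,
$S=L^2$ and $n=\lfloor T/L^2\rfloor$ would then have expected regret $o(T/L)$
against both controllers, by Lemma~\ref{lem:session}. This contradicts
Lemma~\ref{lem:epoch}.
\end{remark}

\section{Conclusion and Future Directions}
Almost sure optimality of universal waveform selection does not require a
time-invariant, finite-memory or observable scene. One policy matches every
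recoverable finite-state controller with an average excess cost of order
$1/\log K$, and this order cannot be improved. The same policy converges at
the iterated-logarithm rate in the Markov scenes of \cite{TBDM}.

Several questions remain. The scene in Theorem~\ref{thm:lower} has an
unbounded number of states. For a fixed number of states, the best lower bound
known to us is the order $K/\log^{3/2}K$ of \cite{FKT}, and we have not
determined the exact power of the logarithm in that case. We have not
optimized the factor $|\cQ|^2/q^2$ or the exponent $11$ in
Theorem~\ref{thm:main}. Finally, the constants in our construction are too
large for short tracks, and it would be useful to identify restrictions on the
variation of a scene under which the mirror test gives a polynomial rate.

\begin{thebibliography}{99}
\bibitem{TBDM} C.~E. Thornton, R.~M. Buehrer, H.~S. Dhillon, and A.~F.
Martone, ``Universal learning waveform selection strategies for adaptive
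target tracking,'' arXiv:2202.05294, 2022.

\bibitem{Farias} V.~F. Farias, C.~C. Moallemi, B.~Van~Roy, and T.~Weissman,
``Universal reinforcement learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
2010.

\bibitem{ZL} J.~Ziv and A.~Lempel, ``Compression of individual sequences via
variable-rate coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{Maillard} O.-A. Maillard, P.~Nguyen, R.~Ortner, and D.~Ryabko,
``Optimal regret bounds for selecting the state representation in
reinforcement learning,'' in \emph{Proc. ICML}, 2013.

\bibitem{Ortner} R.~Ortner, M.~Pirotta, R.~Fruit, A.~Lazaric, and O.-A.
Maillard, ``Regret bounds for learning state representations in reinforcement
learning,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{Zamir} G.~Zamir, M.~Zurek, and Y.~Chen, ``Optimal variance-dependent
regret bounds for infinite-horizon MDPs,'' arXiv:2603.23926, 2026.

\bibitem{Russo} A.~Russo, A.~M. Metelli, and M.~Restelli, ``Spectral learning
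for infinite-horizon average-reward POMDPs,'' in \emph{Proc. NeurIPS}, 2025.

\bibitem{EKM} E.~Even-Dar, S.~M. Kakade, and Y.~Mansour, ``Reinforcement
learning in POMDPs without resets,'' in \emph{Proc. IJCAI}, 2005.

\bibitem{FMG} M.~Feder, N.~Merhav, and M.~Gutman, ``Universal prediction of
individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{MOSW} N.~Merhav, E.~Ordentlich, G.~Seroussi, and M.~J. Weinberger,
``On sequential strategies for loss functions with memory,'' \emph{IEEE Trans.
Inf. Theory}, vol.~48, 2002.

\bibitem{ADT} R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning
against an adaptive adversary: From regret to policy regret,'' in \emph{Proc.
ICML}, 2012.

\bibitem{ABKSS} Y.~Abbasi-Yadkori, P.~L. Bartlett, V.~Kanade, Y.~Seldin, and
C.~Szepesv\'ari, ``Online learning in Markov decision processes with
adversarially chosen transition probability distributions,'' in \emph{Proc.
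NIPS}, 2013.

\bibitem{dFM} D.~P. de~Farias and N.~Megiddo, ``Combining expert advice in
reactive environments,'' \emph{J. ACM}, vol.~53, 2006.

\bibitem{FKT} U.~Feige, T.~Koren, and M.~Tennenholtz, ``Chasing ghosts:
Competing with stateful policies,'' \emph{SIAM J. Comput.}, vol.~46, 2017.

\bibitem{BS} S.~Bubeck and A.~Slivkins, ``The best of both worlds: Stochastic
and adversarial bandits,'' in \emph{Proc. COLT}, 2012.

\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley,
1994.

\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability
Properties of Functions}. Princeton Univ. Press, 1970.

\bibitem{NW} C.~M. Newman and A.~L. Wright, ``An invariance principle for
certain dependent sequences,'' \emph{Ann. Probab.}, vol.~9, 1981.

\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The
nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32,
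2002.

\bibitem{BCB} S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic
and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach.
Learn.}, vol.~5, 2012.

\bibitem{Algoet} P.~H. Algoet, ``The strong law of large numbers for
sequential decisions under uncertainty,'' \emph{IEEE Trans. Inf. Theory},
vol.~40, 1994.

\bibitem{DDKP} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with
switching costs: $T^{2/3}$ regret,'' in \emph{Proc. STOC}, 2014.
\end{thebibliography}

\end{document}
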